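\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kp}{\mathcal{K}^{+}}
\newcommand{\Kb}{\mathcal{K}^{\mathrm b}}
\newcommand{\Ki}{\mathcal{K}^{\mathrm{iid}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\title{Worst-case speed of convergence for threshold trades and overshoots}
\author{Claude}
\date{Autonomous unpublished manuscript}

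\begin{document}
\maketitle

\begin{abstract}
Lovas and R\'asonyi proved ergodic theorems for threshold trades and for overshoots. In their model the price
increments are Markovian martingale differences, bounded above by $M$, whose kernel dominates $\alpha$ times
the uniform law on $[-h,h]$. We ask what speed of convergence these hypotheses guarantee, assuming
$\alpha\le 1/2$ and $h\le M/10$.

For increments in $[-M,M]$ and thresholds at distance $\Delta\ge M$, the worst-case mixing time of the trades
has order $1+M^2/(\alpha h\Delta)$. For overshoots of a single level we determine the order of the worst-case
constant in the mean-square law of large numbers. For fixed $h/M$, it is $\alpha^{-1/2}$ for i.i.d.\ increments,
$\alpha^{-5/4}$ for Markovian increments in $[-M,M]$, and $\alpha^{-3/2}/\sqrt{\log(1/\alpha)}$ for Markovian
increments that are only bounded above.
\end{abstract}

\section{Introduction}

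A trader who buys below one level and sells above another will judge the two levels by the average result of
many trades. In \cite{lr} such averages are shown to converge when the price increments form a Markov chain
which, with probability $\alpha$ at each step, forgets its state and makes a small uniform move. It is natural
to ask how many trades are needed before the average is reliable.

The proofs in \cite{lr} wait for a long run of uniform moves. They give a bound that is exponential in the
length of this run and deteriorates as the levels move apart. We find how far this bound can be improved, by
proving upper bounds and constructing examples that match them up to constants.

For bounded increments and well-separated levels the answer is proportional to $1/\alpha$, and it improves as
the levels move apart. When the levels coincide, one obtains the overshoot process of \cite{mv}. Here the
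worst case is of strictly larger order than $1/\alpha$ as $\alpha\to0$, although the increments themselves mix
in $O(1/\alpha)$ steps. The exponent is $5/4$ for bounded increments. Under the one-sided bound of \cite{lr}
it is $3/2$, with a logarithmic correction. For independent increments it is only $1/2$.

Section \ref{sec:cross} fixes the setting and treats two distinct levels. Section \ref{sec:trade} applies the
result to trading gains and discusses related work. Our main results, on overshoots, are in
Section \ref{sec:over}. All proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:con} lists
what is left open.

\section{Speed of convergence for level crossings}\label{sec:cross}

Throughout the paper,
\[
0<\alpha\le 1/2,\qquad 0<h\le M/10,
\]
and $\ell$ is the uniform law on $[-h,h]$. Unless stated otherwise, $c$ and $C$ are positive absolute constants
that may change from line to line, and $\asymp$ means equality up to such constants. We write
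$\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

Let $(X_n)_{n\ge0}$ be a Markov chain on $(-\infty,M]$ with kernel $P$, and let $S_n=S_0+X_1+\dots+X_n$. A
subscript $z$ indicates the initial state $(X_0,S_0)=z$. The two hypotheses of \cite{lr} are as follows.

\begin{assumption}\label{as:min}
$P(x,\cdot)\ge\alpha\ell$ for every $x$.
\end{assumption}

\begin{assumption}\label{as:mean}
For every $x$, the law $P(x,\cdot)$ has a finite first moment and mean zero.
\end{assumption}

Let $\Kp$ be the class of kernels satisfying both assumptions. Let $\Kb\subset\Kp$ consist of those with
$P(x,[-M,M])=1$ for all $x$, and $\Ki\subset\Kp$ of those for which $P(x,\cdot)$ does not depend on $x$.

Given levels $\lo<0<\hi$, put $\Delta=\hi-\lo$, $L_0=0$, and
\begin{equation}\label{eq:LT}
T_{n+1}=\min\{t>L_n: S_t<\lo\},\qquad L_{n+1}=\min\{t>T_{n+1}: S_t>\hi\}.
\end{equation}
The $n$th trade is described by $U_n=(X_{T_n},S_{T_n},X_{L_n},S_{L_n},L_n-T_n)$. For $P\in\Kb$ it is proved in
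\cite{lr} that $\Law_z(U_n)$ converges in total variation to a law $\upsilon$ that does not depend on $z$. We
measure the speed by
\begin{equation}\label{eq:dV}
d(n)=\sup_z\|\Law_z(U_n)-\upsilon\|,\qquad
V(P)=\sup_{z,\phi,n}\ n\,\E_z\Big(\frac1n\sum_{j=1}^n\phi(U_j)-\upsilon(\phi)\Big)^2,
\end{equation}
where $\phi$ runs over measurable functions with values in $[0,1]$. Thus $V(P)$ is the best constant in the
mean-square law of large numbers.

\begin{theorem}\label{thm:cross}
Let $\lambda=\alpha h\Delta/M^2$.
\begin{enumerate}
\item[(a)] Every $P\in\Kb$ satisfies $d(n)\le e^{-c\lambda(n-2)}$ for $n\ge2$, and $V(P)\le C(1+1/\lambda)$.
\item[(b)] Let $\Delta\ge M$. There is $P\in\Kb$ such that $d(n)\ge3/10$ for $1\le n\le c/\lambda$, and
$V(P)\ge c(1+1/\lambda)$. If $\alpha\le c$, this kernel also satisfies $d(n)\ge e^{-C\alpha\Delta n/M}$ for all
$n\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofs}. For $\Delta\ge M$, the theorem shows that the mixing time
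$\min\{n:d(n)\le1/4\}$ has worst-case order $1+1/\lambda$ over $\Kb$. If $h/M$ is also fixed, the best
exponential rate valid throughout $\Kb$ has order $\alpha\Delta/M$ for small $\alpha$.

\begin{remark}{\rm
The minorizing measures constructed in \cite{lr} come from runs of more than $(M+\Delta)/h$ steps drawn from
$\ell$. Their mass, which is the guaranteed contraction per trade, is therefore at most
$\alpha^{(M+\Delta)/h}$. This also applies to overshoots, with $\Delta=0$.}
\end{remark}

\section{Consequences for threshold trading}\label{sec:trade}

Take the trading model of \cite{lr} with zero drift, so that the price is $S$ and $P\in\Kb$. One unit is bought
at each $T_j$ and sold at $L_j$. The average gain is
\[
R_n=\frac1n\sum_{j=1}^n(S_{L_j}-S_{T_j}).
\]
Let $R_\infty$ be the mean gain under $\upsilon$. The slow convergence in Theorem \ref{thm:cross} is visible
already in this simplest functional.

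\begin{corollary}\label{cor:gain}
Let $\Delta\ge M$. For every $P\in\Kb$ and every initial state with $S_0\ge\lo$,
\[
\E(R_n-R_\infty)^2\le CM^2(1+1/\lambda)/n .
\]
For some such kernel and initial state, $\P(|R_n-R_\infty|\ge M/40)\ge4/5$ whenever $1\le n\le c/\lambda$.
\end{corollary}

In the example the price moves on a grid of ticks. It returns to the grid after every isolated uniform move, so
the grid shifts only when two such moves are adjacent. Until it has shifted by a fraction of a tick, each trade
earns about the same amount, which depends on how the grid sits relative to the thresholds.

The closest earlier results are those of \cite{lr,mv}. Invariant measures and ergodicity of general entrance
chains are studied in \cite{mv2}. Exponential and polynomial convergence of overshoots of Markov additive
processes is obtained in \cite{dt}; there the level tends to infinity, while ours is fixed and crossed
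repeatedly. We know of no earlier work that determines the worst-case dependence on the minorization constant
for trades or overshoots.

\section{Speed of convergence for overshoots}\label{sec:over}

Now take $\lo=\hi=0$ in \eqref{eq:LT} and put $O_n=S_{L_n}$. For centred i.i.d.\ increments that are arithmetic
or spread out, $\Law(O_n)$ converges in total variation, and it does so at a uniform geometric rate if the
variance is finite \cite{mv}. By \cite[Theorem 4.1]{lr}, for every $P\in\Kp$ the law of $O_n$ converges in total
variation to a limit that does not depend on the initial state. We again call the limit $\upsilon$. Define
$d_0(n)$ and $V_0(P)$ by \eqref{eq:dV} with $O_n$ in place of $U_n$.

\begin{theorem}\label{thm:over}
For $\alpha\le1/2$ and $h\le M/10$,
\begin{align}
\sup_{P\in\Ki}V_0(P)&\asymp \alpha^{-1/2}\,\frac Mh, \label{eq:iid}\\
\sup_{P\in\Kb}V_0(P)&\asymp \alpha^{-1}\,\frac Mh+\alpha^{-5/4}\sqrt{\frac Mh}, \label{eq:bdd}
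\end{align}
and, with a constant $C_{h/M}$ that depends only on $h/M$,
\begin{equation}\label{eq:one}
c\,\frac{\alpha^{-3/2}}{\sqrt{\log(1/\alpha)}}\le\sup_{P\in\Kp}V_0(P)\le
C_{h/M}\,\frac{\alpha^{-3/2}}{\sqrt{\log(1/\alpha)}}.
\end{equation}
\end{theorem}

The examples also limit the geometric rate in \cite[Theorem 4.1]{lr}.

\begin{theorem}\label{thm:rate}
Let $\alpha\le c$. There are a kernel in $\Kb$ and a kernel in $\Kp$ which satisfy, respectively,
\[
d_0(n)\ge c\exp\big(-C\alpha^{5/4}n\big)\quad\text{and}\quad
d_0(n)\ge c\exp\big(-C\alpha^{3/2}\sqrt{\log(1/\alpha)}\;n\big)
\]
for all $n\ge1$.
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}.

\begin{remark}{\rm
Here is where the exponents come from. After a uniform move, the price tries to return to where it was and then
to oscillate there with a tiny amplitude. Being a martingale, it fails to do so before the next uniform move
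with some probability $p$. The centre of oscillation performs a random walk, which visits the origin about
$p^{-1/2}$ times before the first failure. Each visit produces about $1/\alpha$ overshoots. We achieve
$p\le C\sqrt\alpha$ with bounded increments, and $p\le C\alpha\log(1/\alpha)$ if large drops are allowed.}
\end{remark}

\begin{remark}{\rm
The upper bounds rest on counting sign changes. For i.i.d.\ increments, the bound $O(\sqrt k)$ on their expected
number in $k$ steps goes back to \cite{eh,sw}. Applied between regenerations, it would give only
$C\alpha^{-3/2}M/h$ in both Markovian cases. We gain on it by using concentration at two scales at once, in the
spirit of \cite{kesten}. Martingales designed to oscillate often or to stay near a point appear in
\cite{lh,gpz}; ours must do so while repeatedly losing their memory.}
\end{remark}

\section{Proofs}\label{sec:proofs}

As in \cite{lr}, we use the splitting construction of \cite{an,num}. Write $P=\alpha\ell+(1-\alpha)q$. At each
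step an independent coin decides whether the increment is drawn from $\ell$, with probability $\alpha$, or from
$q$. In the first case the step is \emph{fresh}. Each $q(x,\cdot)$ has mean zero and hence first absolute moment
at most $2M$. So $S$ remains a martingale after conditioning on all the coins.

A \emph{cycle} consists of a fresh step and the run of non-fresh steps following it. Cycles are i.i.d. A
\emph{fresh start at $s$} is the process with $S_0=s$ whose first step is fresh. To describe one cycle, let
$\xi_1\sim\ell$, $\xi_{i+1}\sim q(\xi_i,\cdot)$ and $W_i=\xi_1+\dots+\xi_i$, with $W_0=0$. Let $G$ be independent
of these, with $\P(G=i)=\alpha(1-\alpha)^{i-1}$ for $i\ge1$. Put
\[
Y=W_G,\qquad Y'=W_{G-1},\qquad \xi=Y-Y'.
\]
Since $\P(G\ge i)=\P(G=i)/\alpha$, every $f\ge0$ satisfies
\begin{equation}\label{eq:occ}
\E\sum_{i=1}^Gf(W_{i-1},W_i)=\alpha^{-1}\E f(Y',Y).
\end{equation}
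We also have $\E[\xi\mid Y']=0$ and $\Law(Y')=\alpha\delta_0+(1-\alpha)\Law(Y)$. Hence, for Lipschitz $F$,
\begin{equation}\label{eq:ito}
\alpha\big(\E F(Y)-F(0)\big)=\E[F(Y)-F(Y')]=\E[F(Y)-F(Y')-F'(Y')\xi],
\end{equation}
where the last expression is used only for differentiable $F$.

Clearly $\Law(Y)\ge\alpha\ell$ and $\E Y=0$, and Jensen's inequality gives $\E|Y|\ge\E|\xi_1|=h/2$. At the ends
of cycles, $S$ is therefore a non-degenerate centred random walk. It oscillates, so all the passage times below
are finite.

Let $Z_n=(X_{L_n},S_{L_n})$ and $\cZ_y=\{(x,s):y<s\le y+M\}$. Then $(Z_n)_{n\ge1}$ is a Markov chain on
$\cZ_{\hi}$. Expanding the square in \eqref{eq:dV} and conditioning at the times $L_j$ gives
\begin{equation}\label{eq:VN}
V(P)\le1+2\sup_{z\in\cZ_{\hi},\,\phi,\,n}\Big|\sum_{j=1}^n\big(\E_z\phi(U_j)-\upsilon(\phi)\big)\Big|,
\end{equation}
and likewise for $V_0$.

If steps $i$ and $i+1$ are both fresh, then $X_i$ is uniform given the coins and all the other increments. Such
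a pair occurs before $L_n$ with probability tending to one. Consequently, for every countable set $A$ and every
measurable function $\gamma$,
\begin{equation}\label{eq:null}
\P\big(S_{L_n}-\gamma(X_{L_n})\in A\big)\to0 .
\end{equation}
In particular, $\upsilon$ has no atoms. Taking $n=1$ and an indicator $\phi$ with $\upsilon(\phi)=1/2$ shows
that $V$ and $V_0$ are always at least $1/4$.

From now on $k=\lceil C_1M^2/(\alpha h^2)\rceil$, where $C_1$ is a large absolute constant.

\begin{lemma}\label{lem:shift}
Let $\Sigma$ be a sum of $k$ i.i.d.\ variables whose law dominates $\alpha\ell$. If $|s-s'|\le M$, then the laws
of $s+\Sigma$ and $s'+\Sigma$ dominate a common absolutely continuous measure of mass $9/10$.
\end{lemma}

\begin{proof}
The number $B$ of summands drawn from $\ell$ is binomial, and $B\ge C_1M^2/(2h^2)$ with probability at least
$19/20$. Given $B$ and the other summands, $\Sigma$ has a unimodal density bounded by $C/(h\sqrt B)$. On this
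event, a shift by at most $M$ changes its law by at most $CM/(h\sqrt B)\le1/20$.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $P\in\Kb$ and $H=C_2M^2/(\alpha h)$, where $C_2$ is a large absolute constant. Let $\tau$ be the exit time
of $S$ from $[y-H,y+H]$. For any two initial states in $\cZ_y$, the laws of $(X_\tau,S_\tau)$ are at distance at
most $1/2$.
\end{lemma}

\begin{proof}
The stopping times $\tau_i=\min\{t\ge0:S_t>y+iM\}$, $i\ge0$, are strictly increasing. Hence the first index $I$
for which step $\tau_I+1$ is fresh has the same geometric law for both initial states. Given $I=i$, the process
makes a fresh start in $(y+iM,y+(i+1)M]$. Let $\rho$ be the end of the $k$th cycle after $\tau_I$. By
Lemma \ref{lem:shift}, the two laws of $S_\rho$ are at distance at most $1/10$. At $\rho$ there is another fresh
start, so the same bound holds for the first state after $\rho$ at which $S\notin[y-H,y+H]$. It remains to show
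that $\P(\tau\le\rho)\le1/5$.

Let $m=\lfloor3/\alpha\rfloor$. Then $\P(I>m)\le e^{-3}$ and $(m+1)M\le H/C_2$. By the maximal inequality for
the non-negative martingale $y+(m+1)M-S_{t\wedge\tau_m}$, the walk falls below $y-H/2$ by time $\tau_m$ with
probability at most $2/C_2$. The $k$ cycles have mean total length $k/\alpha$. By Doob's inequality, applied
given the coins, $S$ moves by more than $H/4$ during them with probability at most
$16M^2k/(\alpha H^2)\le32C_1/C_2^2$. For large $C_2$ these three probabilities sum to less than $1/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}(a)]
Let $\delta$ be the supremum of $\|\Law_z(Z_1)-\Law_{z'}(Z_1)\|$ over $z,z'\in\cZ_{\hi}$.

Suppose that $\Delta\ge H$. Observe $(X,S)$ at the first passages after $T_1$ above the levels $\lo+jH$, where
$0\le j\le\lfloor\Delta/H\rfloor$. The $j$th of these states lies in $\cZ_{\lo+jH}$, and by
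Lemma \ref{lem:exit} each transition contracts total variation by a factor $1/2$. The last passage occurs no
later than $L_1$. Thus $\delta\le2^{-\lfloor\Delta/H\rfloor}$.

Suppose that $\Delta<H$. By optional stopping, from any state in $\cZ_{\hi}$ the walk exceeds $\hi+H$ before
$T_1$ with probability at least $\Delta/(3H)$. After that, $T_1$ cannot precede the exit from $[\hi,\hi+2H]$.
Lemma \ref{lem:exit} with $y=\hi+H$ gives $\delta\le1-\Delta/(6H)$.

In both cases $\delta\le e^{-c\lambda}$. The law of $U_n$ given the past up to $L_{n-1}$ depends only on
$Z_{n-1}$, so $d(n)\le\delta^{n-2}$. The bound on $V$ follows from \eqref{eq:VN}.
\end{proof}

We turn to the upper bounds for overshoots. Call step $i$ an \emph{up-crossing} if $S_{i-1}\le0<S_i$. Let $g$ be
the supremum, over all fresh starts, of the expected number of up-crossings in the first $k$ cycles. The next
lemma is a shift-coupling argument in the sense of \cite{at}.

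\begin{lemma}\label{lem:red}
For $P\in\Kp$ we have $V_0(P)\le C(1/\alpha+g)$.
\end{lemma}

\begin{proof}
Fix $n$ and $\phi$. For $z\in\cZ_0$ let $b(z)=\E_z\sum_{j=1}^n\phi(O_j)$, and let $D=\sup b-\inf b\le n$. Let
$I$ be the first $j\ge0$ for which step $L_j+1$ is fresh. Let $\rho$ be the end of the $k$th cycle after $L_I$,
and let $J$ be the first $j$ with $L_j>\rho$. Then $L_J$ is a stopping time, and
$\E J\le\E I+g+1=1/\alpha+g$. Shifting the range of summation by $J$ changes the sum by at most $J$, so
\[
|b(z)-\E_zb(Z_J)|\le1/\alpha+g .
\]
Since $S_{L_I}\in(0,M]$, Lemma \ref{lem:shift} shows that the laws of $S_\rho$ for two initial states share an
absolutely continuous part of mass $9/10$. If $S_\rho\ne0$, its sign tells whether a time $T_j$ or a time $L_j$
comes next, so the conditional law of $Z_J$ depends only on $S_\rho$. Hence the two laws of $Z_J$ are at distance
at most $1/10$, and $D\le2(1/\alpha+g)+D/10$.

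Finally, $\E_zb(Z_m)\to n\upsilon(\phi)$ as $m\to\infty$. Thus $|b(z)-n\upsilon(\phi)|\le D$, and \eqref{eq:VN}
applies.
\end{proof}

We need two standard facts. First, let $\Pi$ be compound Poisson with L\'evy measure $\mu$, and let
$\psi_\mu(u)=\int(1-\cos uy)\,\mu(\mathrm dy)$. For $w>0$,
\begin{align}
\sup_s\P(s\le\Pi\le s+w)&\le Cw\int_0^{1/w}e^{-\psi_\mu(u)}\dd u,\label{eq:ess}\\
w\int_0^{1/w}e^{-\psi_\mu(u)}\dd u&\le C\Big(\int\min(1,y^2/w^2)\,\mu(\mathrm dy)\Big)^{-1/2}.\label{eq:kr}
\end{align}
The first bound is Esseen's inequality \cite{esseen}. For the second, apply Jensen's inequality with the
probability measure proportional to $\min(1,y^2/w^2)\mu(\mathrm dy)$. This reduces it to the case where $\mu$ is
carried by one point, which is a direct computation.

Second, for any random variable $\zeta$ and any $r>0$, the function $\bar F(x)=\P(x\le\zeta\le r)$ satisfies
$\P(\bar F(\zeta)\le u,\ 0<\zeta\le r)\le u$ for $u\ge0$. Therefore
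\begin{equation}\label{eq:rank}
\E\big[\bar F(\zeta)^{-1/2};\,0<\zeta\le r\big]\le2 .
\end{equation}

Define
\[
\psi(u)=\E(1-\cos uY),\qquad v(w)=\E\min(Y^2,w^2),\qquad \Gamma(t,w)=w\int_0^{1/w}e^{-t\psi(u)/8}\dd u .
\]
By \eqref{eq:kr},
\begin{equation}\label{eq:Gam}
\Gamma(t,w)\le\min\Big(1,\frac{Cw}{\sqrt{t\,v(w)}}\Big).
\end{equation}
Let $g_r$ be defined like $g$, but counting only up-crossings by steps of size at most $r$.

\begin{lemma}\label{lem:two}
Let $P\in\Kp$ and $r>0$. Let $t\mapsto w_t$ be continuous, with $w_t\ge r$ and
$w_t^2\ge t\,\E[\xi^2;0<\xi\le r]$ for $0<t\le2k$. Then
\[
g_r\le\frac C\alpha\int_0^{2k}\frac{\Gamma(t,w_t)}{\sqrt t}\dd t .
\]
\end{lemma}

\begin{proof}
Let $f(s)$ be the expected number of counted steps in one cycle started at $s$. Let $(\Pi_t)$ be an independent
compound Poisson process of rate one, whose jumps $Y_1,Y_2,\dots$ are distributed as $Y$. Before time $2k$, a
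Poisson process spends expected time $\P(\mathrm{Poisson}(2k)>j)\ge1/2$ at each $j<k$. Hence
\begin{equation}\label{eq:poi}
\sum_{j=0}^{k-1}\E f(s+Y_1+\dots+Y_j)\le2\int_0^{2k}\E f(s+\Pi_t)\dd t .
\end{equation}
By \eqref{eq:occ} and \eqref{eq:ess},
\begin{equation}\label{eq:f}
\begin{split}
\alpha\,\E f(s+\Pi_t)&=\P(-Y<s+\Pi_t\le-Y',\ \xi\le r)\\
&\le C\,\E\Big[\xi\int_0^{1/\xi}e^{-t\psi(u)}\dd u;\ 0<\xi\le r\Big].
\end{split}
\end{equation}

Put $\chi(u)=\E[1-\cos u\xi;\,0<\xi\le r]$ and $w=w_t$. We use the inequality
\[
1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b)
\]
twice. With $\xi=Y-Y'$ it gives $\chi\le4\psi$, so $\psi\ge\psi/2+\chi/8$. It also gives
$\psi(u-u')\le2\psi(u)+2\psi(u')$.

Fix $0<x\le r$ and divide $[0,1/x]$ into closed intervals $I$ with lengths in $[1/(2w),1/w]$. If $u_I$ minimizes
$\psi$ on $I$, then $\psi(u-u_I)\le4\psi(u)$ on $I$. Thus
\[
\int_Ie^{-t\psi/2}\le2\Gamma(t,w)/w\le4|I|\,\Gamma(t,w).
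\]
Next, $\sqrt{2\chi(u)}$ is the $L^2$ norm of $(e^{iu\xi}-1)\ind_{\{0<\xi\le r\}}$. So $\sqrt{t\chi}$ is
$w$-Lipschitz, and $t\chi(u')\le2t\chi(u)+2$ for $u,u'\in I$. This gives
$\sup_Ie^{-t\chi/8}\le C\inf_Ie^{-t\chi/16}$. Multiplying the two estimates and summing over $I$, we get
\[
x\int_0^{1/x}e^{-t\psi}\le C\,\Gamma(t,w)\;x\int_0^{1/x}e^{-t\chi/16}
\le\frac{C\,\Gamma(t,w)}{\sqrt{t\,\P(x\le\xi\le r)}},
\]
where the last step is \eqref{eq:kr}. Insert this in \eqref{eq:f}, then use \eqref{eq:rank} and \eqref{eq:poi}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:iid}]
For i.i.d.\ increments, the proof of Lemma \ref{lem:red} works with $I=0$ and $\rho=k$. It gives
$V_0\le C(1+g')$, where $g'$ is the supremum over $S_0$ of the expected number of up-crossings in $k$ steps.
Apply \eqref{eq:poi} with single steps in place of cycles. By \eqref{eq:ess}, \eqref{eq:kr} and
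\eqref{eq:rank}, the integrand is at most $C/\sqrt t$. Hence $g'\le C\sqrt k\le CM/(h\sqrt\alpha)$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:bdd}]
Let $\sigma^2=\E\xi^2\in(0,M^2]$. By orthogonality and \eqref{eq:occ}, $\E Y^2=\sigma^2/\alpha$.

We first count up-crossings by steps larger than $\sigma$. Let $F'(0)=0$ and $F''=\ind_{[-\sigma,\sigma]}$. Then
$F$ is convex and $\sigma$-Lipschitz. The remainder $F(S_i)-F(S_{i-1})-F'(S_{i-1})X_i$ is non-negative. For an
up-crossing with $X_i>\sigma$ it is at least $\sigma^2/2$, because $[S_{i-1},S_i]\cap[-\sigma,\sigma]$ has length
at least $\sigma$. Conditioning on the coins shows that the expected sum of the remainders over $k$ cycles equals
the expected change of $F(S)$. This is at most $\sigma\sqrt{k\,\E Y^2}$. Therefore
\begin{equation}\label{eq:large}
g\le g_\sigma+2\sqrt{k/\alpha}\le g_\sigma+CM/(\alpha h).
\end{equation}

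To estimate $g_\sigma$, we apply Lemma \ref{lem:two} with $w_t=2\sigma(1+\sqrt t)$. We bound $\Gamma$ in two
ways. From $|Y|\le\min(|Y|,w)(1+|Y|/w)$ and the Cauchy--Schwarz inequality,
\[
h/2\le\sqrt{v(w)}\,\Big(1+\frac{\sigma}{w\sqrt\alpha}\Big).
\]
So \eqref{eq:Gam} yields
\begin{equation}\label{eq:first}
\Gamma(t/2,w_t)\le C\min\Big(1,\frac\sigma h+\frac{\sigma}{h\sqrt{\alpha t}}\Big)
\le C\Big(\frac\sigma h+\frac{\sqrt{\sigma/h}}{(\alpha t)^{1/4}}\Big).
\end{equation}

For the second bound, let $0\le u\le1/(2M)$ and apply \eqref{eq:ito} to $F(y)=1-\cos uy$. Between $Y'$ and $Y$
we have $F''\ge u^2(\cos uY'-1/2)=u^2(1/2-F(Y'))$. Taylor's formula gives
\[
\alpha\psi(u)\ge\frac{u^2}2\Big(\frac{\sigma^2}2-M^2\psi(u)\Big).
\]
With $t_0=M^2/\sigma^2\ge1$, this implies $\psi(u)\ge\frac18\min(u^2\sigma^2/\alpha,\,1/t_0)$, and hence
\[
e^{-t\psi(u)/8}\le e^{-tu^2\sigma^2/(64\alpha)}+e^{-t/(128t_0)}e^{-t\psi(u)/16}.
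\]
For $t\ge t_0$ we have $2M\le w_t\le4\sigma\sqrt t$, so integrating over $[0,1/w_t]$ gives
\[
\Gamma(t,w_t)\le C\sqrt\alpha+Ce^{-t/(128t_0)}\,\Gamma(t/2,w_t).
\]
For $t<t_0$ this holds trivially. Together with \eqref{eq:first} it gives
\[
\alpha g_\sigma\le C\Big(\sqrt{\alpha k}+\frac\sigma h\,t_0^{1/2}+\alpha^{-1/4}\sqrt{\frac\sigma h}\;t_0^{1/4}\Big)
\le C\Big(\frac Mh+\alpha^{-1/4}\sqrt{\frac Mh}\Big).
\]
Now use \eqref{eq:large} and Lemma \ref{lem:red}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:one}]
Rescale so that $M=1$. In this proof constants may depend on $h$, so $k\asymp1/\alpha$. Let
$\sigma_+^2=\E(\xi^+)^2\le1$. Since $g=g_1$, Lemma \ref{lem:two} gives
\begin{equation}\label{eq:adm}
g\le\frac C\alpha\int_0^{2k}\frac{\Gamma(t,w)}{\sqrt t}\dd t\qquad\text{for every }w\ge\max(1,\sigma_+\sqrt{2k}).
\end{equation}
Call such $w$ admissible. As $\Gamma\le1$, we may assume that $\alpha$ is small. If some admissible $w$ satisfies
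\begin{equation}\label{eq:enough}
w^2/v(w)\le C\alpha^{-4/5},
\end{equation}
then \eqref{eq:Gam} and $\Gamma\le\sqrt\Gamma$ give $g\le C\alpha^{-1}k^{1/4}\alpha^{-1/5}\le C\alpha^{-29/20}$,
which is more than enough. Put $B=\alpha^{-2/3}$. The following three cases cover all possibilities.

\smallskip
\emph{Case 1: $\sigma_+\ge\alpha^{1/10}$.} Take $w=\sqrt{2k}$ and write $v=v(w)$. Apply \eqref{eq:ito} to a
function with $F'(-w)=0$ and $F''=\ind_{[-w,2w]}$. It is convex and $0\le F'\le3w$, so
\[
\tfrac12\E[(\xi^+)^2;\,|Y'|\le w]\le3\alpha w\,\E Y^+ .
\]
Applying \eqref{eq:ito} to $(y-w)^+$ gives $\alpha\E(Y-w)^+\le\P(Y>w)\le v/w^2$. Hence
$\E Y^+\le\sqrt v+v/(\alpha w^2)$. Also $\P(|Y'|>w)\le v/w^2$. Altogether,
\[
\alpha^{1/5}\le\sigma_+^2\le C\sqrt\alpha\,(\sqrt v+v).
\]
Thus $v\ge c\alpha^{-3/10}$, and \eqref{eq:enough} holds.

\smallskip
\emph{Case 2: $\sigma_+<\alpha^{1/10}$ and $\E[Y;0<Y\le B]\ge h/8$.} Now
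$w=\alpha^{1/10}\sqrt{2k}\asymp\alpha^{-2/5}$ is admissible, and $B\le w^2$. So
\[
h/8\le\sqrt{v(w)}+B\,\P(Y>w)\le\sqrt{v(w)}+v(w).
\]
Thus $v(w)\ge c$, and \eqref{eq:enough} holds again.

\smallskip
\emph{Case 3: $\E[Y;0<Y\le B]<h/8$.} For an integer $1\le i\le B$, let $\tau_i=\min\{n:W_n>i\}$. Optional
stopping for the submartingale $W^+$ at $G\wedge\tau_i$ gives
\[
h/4=\E W_1^+\le(i+1)\P(\tau_i\le G)+h/8 .
\]
Since $W_{\tau_i}\in(i,i+1]$, it follows from \eqref{eq:occ} that $\P(i<Y\le i+1)\ge c\alpha/i$.

Let $\alpha^{3/5}\le u\le1$. For each integer $1\le m\le uB/(2\pi)$, consider the interval of those $y$ for which
$uy\in[2\pi m-3\pi/2,\,2\pi m-\pi/2]$. On it $\cos uy\le0$. It contains at least $\pi/u-2\ge1/u$ cells
$(i,i+1]$, all with $1\le i\le2\pi m/u$. So $Y$ falls in it with probability at least $c\alpha/m$. Summing over
$m$ and using $uB\ge\alpha^{-1/15}$, we obtain $\psi(u)\ge c\alpha\log(1/\alpha)$. For $w=\sqrt{2k}$ this gives
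\[
\Gamma(t,w)\le C\alpha^{1/10}+e^{-c\,t\alpha\log(1/\alpha)} .
\]
By \eqref{eq:adm}, $g\le C\alpha^{-7/5}+C\alpha^{-3/2}/\sqrt{\log(1/\alpha)}$.

\smallskip
In each case Lemma \ref{lem:red} completes the proof.
\end{proof}

It remains to construct the examples. The first one is analysed for all $\Delta\ge0$, since it also serves for
overshoots.

\begin{proof}[Proof of Theorem \ref{thm:cross}(b) and Corollary \ref{cor:gain}]
Fix $a\in[M/2,9M/10]$ and put $\gamma(x)=x\ind_{\{|x|\le h\}}$. Let $q(x,\cdot)$ be the centred law on the two
points $\pm a-\gamma(x)$, and let $P=\alpha\ell+(1-\alpha)q$. Non-fresh steps have size in $(h,M]$, so
$P\in\Kb$. Start from $X_0=a$ and $S_0\in\{\hi+a/4,\,\hi+3a/4\}$. By induction,
\[
S_t=S_0+aK_t+\gamma(X_t)+\nu_t,\qquad
\nu_t=\sum_{1\le i<t}X_i\ind_{\{\text{steps $i$ and $i+1$ are fresh}\}},
\]
where $K_0=0$ and $K_{t+1}-K_t\in\{-1,0,1\}$. Given the coins, $\nu_t$ is a sum of independent centred variables,
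and $\E\nu_t^2\le\alpha^2h^2t$. By Kolmogorov's inequality, for $t_*=cM^2/(\alpha h)^2$,
\begin{equation}\label{eq:grid}
\P\big(|S_t-S_0-aK_t|\le9a/40\text{ for all }t\le t_*\big)\ge9/10 .
\end{equation}
Here we used $|\gamma|\le h\le a/5$.

Let $\tau$ be the time needed, from any state, to pass a level at distance at most $D$, where $D\ge M$. We claim
that
\begin{equation}\label{eq:pass}
\E[\tau\wedge t]\le CD\sqrt t/M,\qquad t\ge1 .
\end{equation}
To see this, stop the walk also when it has moved by $M\sqrt t$ in the opposite direction. Its displacement
towards the level then has mean zero and lies in $[-2M\sqrt t,2D]$. So the opposite exit has probability at most
$2D/(M\sqrt t)$, and the second moment of the displacement is at most $4DM\sqrt t$. Each step has conditional
variance at least $M^2/10$, so the expected stopping time is at most $40D\sqrt t/M$. This proves
\eqref{eq:pass}.

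The time $L_n$ is a sum of $2n$ such passage times with $D=M+\Delta$. By \eqref{eq:pass} and Markov's inequality,
$\P(L_n>t_*)\le1/10$ whenever
\[
1\le n\le n_*:=c\,\frac{M\sqrt{t_*}}{M+\Delta}.
\]
For such $n$, with probability at least $4/5$, the bound in \eqref{eq:grid} holds up to time $L_n$. The
$9a/40$-neighbourhoods of the two grids $S_0+a\Z$ are disjoint, so the limit law of $S_{L_n}$ gives mass at most
$1/2$ to one of them. Taking its indicator as $\phi$ yields $d(n)\ge3/10$ and $V\ge\lfloor n_*\rfloor/5$. Since
$V\ge1/4$, and $n_*\asymp1/\lambda$ for $\Delta\ge M$, this proves the first two claims of (b).

For the last claim, cut the path up to $L_n$ at its successive passages through levels spaced at most $M$ apart
between the thresholds. There are at most $4n\Delta/M$ pieces, and \eqref{eq:pass} applies to each with $D=2M$.
Given the past, a piece contains a fresh step that immediately follows a fresh step with probability at most
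\[
\alpha+\alpha^2\E[\tau\wedge\alpha^{-2}]+\P(\tau>\alpha^{-2})\le C\alpha .
\]
For small $\alpha$, therefore, $S_{L_n}-\gamma(X_{L_n})\in S_0+a\Z$ with probability at least
$e^{-C\alpha\Delta n/M}$. By \eqref{eq:null}, the corresponding set is $\upsilon$-null.

The upper bound in Corollary \ref{cor:gain} follows from Theorem \ref{thm:cross}(a), because all gains lie in
$[\Delta,\Delta+2M]$. For the lower bound, choose $a$ so that $\Delta/a-1/2$ is an integer; this is possible
since $\Delta\ge M$. On the event of probability $4/5$ above, the first $n$ gains are all at most
$\Delta+19a/20$ if $S_0=\hi+a/4$. They are all at least $\Delta+21a/20$ if $S_0=\hi+3a/4$. Since $R_\infty$ does
not depend on $S_0$, one of the two choices gives an error of at least $a/20\ge M/40$.
\end{proof}

With $\Delta=0$, the same argument shows that
\begin{equation}\label{eq:lowb}
\sup_{P\in\Kb}V_0(P)\ge cM/(\alpha h).
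\end{equation}
Now replace $q$ by $(\delta_a+\delta_{-a})/2$, $\gamma$ by $0$, and $\nu_t$ by the sum of all fresh steps up to
time $t$. Then \eqref{eq:grid} holds with $t_*=cM^2/(\alpha h^2)$, and we obtain the lower bound in
\eqref{eq:iid}.

\begin{proof}[Proof of Theorem \ref{thm:rate} and of the lower bounds in \eqref{eq:bdd} and \eqref{eq:one}]
We may assume that $\alpha$ is smaller than an absolute constant. Otherwise the lower bounds follow from
\eqref{eq:lowb} and $V_0\ge1/4$.

\smallskip
\emph{The kernels.} Let $\eps=\alpha^2h$. Choose points $3h=e_1<e_2<\cdots$ and $-4h=e_{-1}>e_{-2}>\cdots$ such
that the gaps within these two sequences are all different and lie in $(M/2,M)$. We define two martingale
Markov chains on a countable set $\cE$. From a non-absorbing point the chain moves to one of two successors, with
the probabilities that make the move centred.
\begin{itemize}
\item In the \emph{bounded version}, $\cE=\{-\eps,\eps\}\cup\{e_j:j\ne0\}$. The successors of a point are its two
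neighbours in $\cE$.
\item In the \emph{one-sided version}, $\cE=\{-K,-4h,-\eps,\eps,e_1,e_2,\dots\}$, where $K\ge8h/\alpha$ and
$K-4h\ne e_j-\eps$ for all $j$. The point $-K$ is absorbing. The successors of the other points are their
neighbours, except that the lower successor of every $e_j$, $j\ge2$, is $\eps$.
\end{itemize}
In each version, different moves have different displacements, including the displacement $0$ at $-K$. So a
displacement determines the point where it ends. Define $q(x,\cdot)$ by the first of the following rules that
applies.
\begin{enumerate}
\item If $x$ is the displacement of a move ending at $e$, use the law of the displacement from $e$.
\item If $x\in[2h,4h]$ or $x\in[-5h,-3h]$, use the law of the displacement from $3h$ or from $-4h$, respectively.
\item If $|x|\le h$, use the centred law on $\{3h-x,\,-4h-x\}$.
\item Otherwise use $\ell$.
\end{enumerate}
Then $P=\alpha\ell+(1-\alpha)q$ belongs to $\Kb$ in the bounded version and to $\Kp$ in the one-sided version.
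The first two increments of a cycle have densities, so rule 1 almost surely does not apply to them. Hence
$W_2\in\{3h,-4h\}$, and $(W_i)_{i\ge2}$ is the chain on $\cE$. We start from $(X_0,S_0)=(M,0)$. As
$P(M,\cdot)=\ell$, we may regard this as a fresh start at $0$.

\smallskip
\emph{Good cycles.} Let $\kappa=\inf\{i\ge2:|W_i|=\eps\}$. Call a cycle \emph{good} if $\kappa\le G$ and
$|W_i|=\eps$ for $\kappa\le i\le G$. Let $p$ be the probability that a cycle is not good. The chain leaves
$\{-\eps,\eps\}$ with probability at most $\alpha^2$ per step, so
\[
\alpha\le p\le\P(G<\kappa)+\alpha .
\]

In the bounded version, put $D=M/\sqrt\alpha$ and let $\kappa'$ be the first $i\ge2$ with $|W_i|=\eps$ or
$|W_i|\ge D$. From time $2$ to time $\kappa'$ the martingale $W$ keeps its sign. Hence $\E|W_{\kappa'}|\le4h$,
which gives $\P(\kappa'\ne\kappa)\le4h/D$ and $\E W_{\kappa'}^2\le8hD$. Moves from points $e_j$ with $|j|\ge2$
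have size at least $M/2$, so their expected number before $\kappa'$ is at most $32hD/M^2$. The number of moves
from $e_{\pm1}$ exceeds theirs by at most one. Thus $\E\kappa'\le3+64hD/M^2$, and
$\P(G<\kappa')\le\alpha\E\kappa'$.

In the one-sided version, the chain moves from $-4h$ to $-K$ with probability at most $\alpha$. For $j\ge2$, it
can visit $e_j$ before $\kappa$ only at time $j+1$. By optional stopping this has probability at most
$(e_1-\eps)/(e_j-\eps)\le1/(j-1)$. Hence
$\P(G<\kappa)\le3\alpha+\sum_{j\ge2}\alpha(1-\alpha)^j/(j-1)$. In the two versions we obtain, respectively,
\begin{equation}\label{eq:p}
p\le C\big(\alpha+\sqrt\alpha\,h/M\big)\qquad\text{and}\qquad p\le C\alpha\log(1/\alpha).
\end{equation}

Let $p_\pm$ be the probability that a cycle is good and $Y=\pm\eps$. Given $\kappa\le G$ and $W_\kappa$, the
probability that the cycle is good and $G=\kappa+i$ is non-increasing in $i$, and it equals $\alpha$ for $i=0$.
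The sign of $Y$ alternates with $i$. So $|p_+-p_-|\le\alpha\le p$, and
\[
1-4p_+p_-=1-(1-p)^2+(p_+-p_-)^2\le2p .
\]

\smallskip
\emph{Many overshoots before the first bad cycle.} A \emph{round} begins with a cycle started at $0$. It
\emph{succeeds} if some cycle ends at $0$ and all cycles up to the first such one are good. The next round then
begins. By the first-return formula for a nearest-neighbour walk, a round succeeds with probability
\[
1-\sqrt{1-4p_+p_-}\ge1-\sqrt{2p}.
\]
Let $m=\lceil1/(8\alpha)\rceil$. Call a round \emph{rich} if it succeeds and its first cycle has
$G\ge\kappa+2m$. For small $\alpha$ this has probability at least
$(1-p)(1-\alpha)^{2m}-\sqrt{2p}\ge1/2$. A rich round contains $m$ steps of $S$ from $-\eps$ to $\eps$, and each
of them occurs at one of the times $L_j$.

Let $\cG_n$ be the event that all cycles before the one containing step $L_n$ are good. Given that the first
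$2\lceil n/m\rceil$ rounds succeed, they are i.i.d., and at least half of them are rich with probability at least
$1/2$. Hence
\begin{equation}\label{eq:Gn}
\P(\cG_n)\ge\tfrac12\big(1-\sqrt{2p}\big)^{2\lceil n/m\rceil}\ge c\,e^{-C\alpha\sqrt p\,n}.
\end{equation}

\smallskip
\emph{Conclusion.} The set $A=\eps\Z+\cE$ is countable, so $\upsilon(A)=0$. On $\cG_n$ we have $O_n\in A$ unless
step $L_n$ is the first step of its cycle. To handle this exception, let $B_j$ be the event that the first $j$
cycles are good and end at a time in $[T_n,L_n)$, at a position above $-h$. The exceptional event is contained
in $\bigcup_jB_j$.

Given $B_j$, the next cycle has $\xi_1<0$, $G\ge2$ and $W_2=3h$ with probability at least
$\frac12\cdot\frac12\cdot\frac37>\frac1{10}$. In that case $L_n$ is its second step and $O_n\in A$. These events
are disjoint for different $j$, so $\sum_j\P(B_j)\le10\,\P(O_n\in A)$. Thus $\P(\cG_n)\le11\,\P(O_n\in A)$, and
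\eqref{eq:Gn} gives
\[
d_0(n)\ge\P(O_n\in A)\ge c\,e^{-C\alpha\sqrt p\,n},\qquad n\ge1 .
\]
With \eqref{eq:p}, this proves Theorem \ref{thm:rate}.

Finally, take $\phi=\ind_A$ and $n=\lceil1/(\alpha\sqrt p)\rceil$. The mean of $\frac1n\sum_{j\le n}\phi(O_j)$ is
at least $c$, while $\upsilon(\phi)=0$. So $V_0(P)\ge c/(\alpha\sqrt p)$. In the one-sided version this is the
lower bound in \eqref{eq:one}. In the bounded version it gives $V_0\ge c\alpha^{-5/4}\sqrt{M/h}$ when
$h/M\ge\sqrt\alpha$. When $h/M<\sqrt\alpha$, the first term of \eqref{eq:bdd} is the larger one. Together with
\eqref{eq:lowb}, this proves the lower bound in \eqref{eq:bdd}.
\end{proof}

\section{Conclusions and future work}\label{sec:con}

The bounds that follow from \cite{lr} can be replaced by polynomial ones, for trades with bounded increments and
for overshoots with increments bounded above. Theorems \ref{thm:cross} and \ref{thm:over} identify the best
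possible orders in the ranges they cover. For overshoots, one-sided and two-sided boundedness lead to different
powers of $\alpha$.

For overshoots, our upper bounds concern averages. We have not shown that the exponential rates in
Theorem \ref{thm:rate} are the slowest possible. The coupling in Lemma \ref{lem:red} does not match the numbers
of crossings made by the two copies, so a quantitative aperiodicity estimate would be needed.

Three further questions remain open: the sharp transition between the two regimes as $\Delta$ decreases from $M$
to $0$, the dependence on $h/M$ in \eqref{eq:one}, and the analogue of Theorem \ref{thm:cross} for $\Kp$.

\end{document}
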